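# The Straight-Through Estimator Trains Fully Binarized Neural Nets to Within a Constant of Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with $P$ one-bit weights cannot fit more than about $P$ random labels. Such networks are trained with the straight-through estimator (STE), whose update is not the gradient of the loss. *How much of this capacity can the STE reach?* We prove that it reaches a constant fraction. We consider a fully connected two-layer network with binary weights, binary activations and a centering layer. It has $n$ Gaussian inputs and $m$ hidden units, where $\mathrm{polylog}(n)\le m\le n^{1/\log\log n}$. From a random start, coarse gradient descent on a hinge loss with the clipped ReLU STE classifies all of $N=\alpha mn$ examples correctly after $O(\log^* n)$ steps. Here $\alpha$ is any sufficiently small constant, independent of $m$ and $n$. The same algorithm solves the binary perceptron problem at constant density, with a margin that is asymptotically optimal at small density. The choice of STE is decisive. With the vanilla ReLU STE the same procedure ends at chance accuracy, and with the identity STE so does every loss and every schedule.

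## 1 Introduction

Binarized neural networks store one bit per weight and pass one bit per activation (Courbariaux et al., 2015; Hubara et al., 2016). Their purpose is to save memory and arithmetic. A guarantee for training them is therefore most informative when the network has about as few bits as the task permits.

Training such a network means minimizing a piecewise constant function over a discrete cube. In practice one keeps real latent weights and uses their signs in the forward pass. In the backward pass, each derivative of the sign function is replaced by a surrogate, the straight-through estimator (Bengio et al., 2013). Yin et al. (2019) named the resulting direction the coarse gradient. They asked why following it minimizes the training loss, and what separates a good STE from a poor one. Their answers concern critical points of the population loss of one real-valued filter.

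We address both questions for the training error of a network with many neurons, in which weights and activations are all binary. The number of weights is within a constant factor of the least number for which a solution exists.

### 1.1 Related Works

**Theory of the STE.** Long et al. (2021) extended the population analysis of Yin et al. (2019) to classification. Jeong et al. (2025) treat finite samples with binary weights and activations. They recover one planted filter of length $n$ from $O(n^2)$ examples by averaging the iterates. Ying (2026) studies the identity STE through a convex representation of its iterates. Results for arbitrary labels concern wide networks. Eilers et al. (2024) and Eamaz (2026a) derive kernels that govern training as the width tends to infinity. Eamaz (2026b) proves exact fitting with rounded activations and real weights, at a width polynomial in the sample size.

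**Memorization.** With real weights, a number of parameters linear in the sample size suffices (Baum, 1988). Gradient descent attains this up to logarithmic factors (Daniely, 2020; Bombari et al., 2022). Our first step is a binary counterpart of Daniely's single gradient step.

With binary weights the problem is hard already for one neuron. Special-purpose algorithms solve this *binary perceptron* problem at constant density. They include multiscale majority (Kim & Roche, 1998; Abbe et al., 2022), discrepancy rounding (Li et al., 2025) and online algorithms (Jo & Lee, 2026). For learning rules with latent weights, and for binary two-layer networks, the evidence has come from simulations and statistical physics (Baldassi et al., 2007; 2016).

**Techniques.** Repairing ever smaller sets of bad examples with ever fewer weights is the idea of Kim and Roche. Their algorithm uses fresh weights in every round, whereas the STE keeps revising the same weights with the same data. We handle this dependence by Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011; Celentano et al., 2020), with auxiliary Gaussians in the manner of Li & Wei (2022).

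### 1.2 Main Contributions

Theorem 1 shows that coarse gradient descent reaches zero training error with a constant number of one-bit weights per example. This is optimal up to the constant. To our knowledge, no polynomial-time algorithm of any kind had been proved to do this for a fully connected binarized network of growing width.

Theorem 2 gives the same conclusion for the binary perceptron. Special-purpose algorithms reach much larger densities there. What is new is that the ordinary STE update succeeds at a constant density, and that it attains the sharp large-margin constant $2/\pi$.

The proof identifies the property of a surrogate derivative $\psi$ that matters: its Gaussian average $\mathbb E\psi(\sigma G)$ should decrease in $\sigma$. This holds for the clipped ReLU and fails for the vanilla ReLU and the identity. Theorem 3 shows that the last two end at chance level where the first makes no error. The same split appears in the 2-bit ResNet-20 experiment of Yin et al. (2019).

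The results are asymptotic, and the constants are far from practical values. They assume Gaussian inputs, a prescribed schedule, and a width much smaller than the input dimension.

**Organization.** Section 2 describes the model, the algorithm and a mean-field process that tracks it. Section 3 states the main results and outlines the analysis. All proofs are in the appendix.

**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm. $G,G_0,G_1,\dots$ are independent standard normal variables. Scalar functions act entrywise, and $\operatorname{sign}(0)=0$. The iterated logarithm is $\log^*$. "With high probability" (w.h.p.) refers to $n\to\infty$. Constants $c,C>0$ may change from line to line. They depend only on the surrogate $\psi$ and the initialization scale $\sigma_0$.

## 2 Learning a Two-Layer Network with Binary Weights and Activations

For $W\in\{\pm1\}^{n\times m}$ and $x\in\mathbb R^n$, the **network** outputs $f(x;W)=F(h(x;W))$, where

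$$
h(x;W)=\frac{\Pi W^\top x}{\sqrt n},\qquad \Pi=I_m-\frac{\mathbf 1\mathbf 1^\top}{m},\qquad F(h)=\frac1{\sqrt m}\sum_{j=1}^m \operatorname{sign}(h_j).
$$

This is a majority vote of $m$ threshold units. The projection $\Pi$ is the mean subtraction of layer normalization (Ba et al., 2016). We treat the **perceptron** in parallel, by taking $m=1$, $\Pi=1$ and $F(h)=h$.

The inputs $x_1,\dots,x_N$ are independent $\mathcal N(0,I_n)$ vectors and form the rows of $X$. The labels $y_i\in\{\pm1\}$ are fixed and balanced, $\sum_i y_i=0$, and are otherwise arbitrary. Example $i$ is classified correctly if its *margin* $y_if(x_i;W)$ is positive. The load is $\alpha=N/(mn)$.

For $\nu\in(0,1]$, let $S$ contain the $\lceil \nu N/2\rceil$ examples of smallest margin in each class, with ties broken at random. The loss is

$$
L_\nu(W)=-\frac1{|S|}\sum_{i\in S}y_if(x_i;W).
$$

When $\nu N/2$ is an integer, this is the $\nu$-hinge loss of Schölkopf et al. (2000):

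$$
L_\nu(W)=\min_{\rho,b_0}\Big\{-\rho+\frac1{\nu N}\sum_i\big(\rho-y_i(f(x_i;W)+b_0)\big)_+\Big\}.
$$

### 2.1 Back-propagation and Coarse Gradient Descent

Write $W=\operatorname{sign}(U)$ with latent weights $U$. As in Hubara et al. (2016), the backward pass treats this sign as the identity. It replaces the derivative of the activation by a surrogate $\psi$. The coarse gradient is then

$$
\widetilde\nabla L_\nu(W)=-\frac{1}{|S|\sqrt{mn}}\sum_{i\in S}y_i\,x_i\,\big(\Pi\psi(h(x_i;W))\big)^\top .
$$

For the perceptron $\psi\equiv1$, the true derivative of $F$. For the network we assume, except in Theorem 3(2), that $\psi$ has bounded variation on $\mathbb R$ and is not constant almost everywhere. Put

$$
\Psi(\sigma)=\mathbb E\,\psi(\sigma G),\qquad \sigma>0 .
$$

We call $\psi$ **proper** if $\Psi$ is strictly decreasing. The clipped ReLU STE $1_{\{0<z<1\}}$, the hard-tanh STE $1_{\{|z|\le1\}}$ and the derivative of the sigmoid are proper. The vanilla ReLU STE $1_{\{z>0\}}$ and the identity STE have constant $\Psi$.

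We now fix the schedule. Let $C_0=10^6$. Put $\ell=\min\{m^{1/C_0},\log^2n\}$ for the network and $\ell=\log^2 n$ for the perceptron. Define

$$
B_0=1/\alpha,\qquad B_{t+1}=\min\{\exp(B_t^{1/20}),\ \ell^{1000}\}.
$$

Let $T$ be the least integer with $B_{T-1}\ge\ell^{20}$, and write $B=B_{T-1}$. Set $a_0=1$, $a_t=1/B_t$ for $t\ge1$, and $\nu_t=a_t^4$.

> **Algorithm 1** (coarse gradient descent).
> Draw $U^0$ with independent $\mathcal N(0,\sigma_0^2)$ entries. For $t=0,\dots,T-1$, set
> $$W^t=\operatorname{sign}(U^t),\qquad U^{t+1}=U^t-\eta_t\widetilde\nabla L_{\nu_t}(W^t),\qquad \eta_t=\frac{2\lceil\nu_tN/2\rceil}{a_t\sqrt\alpha}.$$
> Output $W^T=\operatorname{sign}(U^T)$.

Almost surely no latent weight is zero. Let $S_t$ be the set $S$ used at step $t$.

Throughout, for a sufficiently small $\alpha_0=\alpha_0(\psi,\sigma_0)>0$, we assume

$$
1/\ell\le\alpha\le\alpha_0,\qquad m\le n^{1/\log\log n}. \tag{1}
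$$

For fixed $\alpha$ and large $n$, the bound $\alpha\ge1/\ell$ only asks that the network have width $m\ge\alpha^{-C_0}$.

Before the cap is reached, $z_t=B_t^{1/40}$ satisfies $z_{t+1}\ge \exp(z_t)$. Hence $2\le T=O(\log^*n)$. For small $\alpha_0$ we also have

$$
B_t\ge B_{t-1}^{50}\ \ (1\le t<T),\qquad C^t\le B_{t-1}^{1/2}\ \ (1\le t\le T),\qquad m\ge B^{1000}\ \text{(network)}, \tag{2}
$$

where $C$ is any of the constants that occur below.

### 2.2 Preliminaries

We first record what no algorithm can do.

**Proposition 1.** *Fix $\varepsilon>0$.*

1. *If $N\ge(1+\varepsilon)mn$ and the balanced labels are uniformly random, then w.h.p. no $W$ classifies all examples correctly.*
2. *For the perceptron, w.h.p. no $W$ has minimum margin above $(1+\varepsilon)\sqrt{2/(\pi\alpha)}$.*

Next we define a process in $\mathbb R^m$ that models one row $u^t$ of $U^t$ and the pre-activations $h^t$ of one example. Let $m'=\operatorname{tr}\Pi$ and $\beta=\sqrt{N/n}=\sqrt{\alpha m}$. For random vectors write

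$$
\langle p,q\rangle=\mathbb E[p^\top q]/m',\qquad |p|^2=\langle p,p\rangle .
$$

Take the following independent variables: $u^0\sim\mathcal N(0,\sigma_0^2I_m)$, a uniform sign $y$, vectors $\gamma^s,\zeta^s\sim\mathcal N(0,\Pi)$, and $\omega^s$ uniform on $(0,1)$.

Given $u^0,\dots,u^t$, put $v^t=\Pi\operatorname{sign}(u^t)$. Let $e^0,\dots,e^t$ be the Gram–Schmidt orthonormalization of $v^0,\dots,v^t$ under $\langle\cdot,\cdot\rangle$. Define

$$
g^t=\sum_{s\le t}\langle e^s,v^t\rangle\gamma^s,\qquad h^t=g^t+\beta^{-1}\sum_{s<t}\langle\zeta^s,v^t\rangle q^s. \tag{3}
$$

The *score* is $yF(h^t)+\omega^t/\sqrt m$. The second term breaks ties and is omitted for the perceptron. Let $r^0=1$. For $t\ge1$, let $r^t$ be the indicator that the score is at most its $\nu_t$-quantile given $y$. Put

$$
d^t=\nu_t^{-1/2}\,y\,r^t\,\Pi\psi(h^t),
$$

and let $q^0,\dots,q^t$ be the Gram–Schmidt orthonormalization of $d^0,\dots,d^t$. Finally,

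$$
u^{t+1}=u^t+a_t\sum_{s\le t}\Big(\langle q^s,d^t\rangle\zeta^s+\beta\langle\gamma^s,d^t\rangle e^s\Big). \tag{4}
$$

Expanding the $q^s$ in (3) in terms of the $d^s$ defines numbers $\theta_{t,s}$ with

$$
h^t=g^t+\frac{y}{\sqrt m}\sum_{s<t}\theta_{t,s}\,r^s\,\Pi\psi(h^s). \tag{5}
$$

The Gaussian part $g^t$ is what a fresh input would see. The sum is the effect of the example's own earlier gradients. Let $p_t$ be the density of the coordinate $u^t_1$, and let $\iota_t=\langle e^t,v^t\rangle$.

**Lemma 1.** *The process is well defined up to $h^T$, with $\iota_0=|v^0|=1$. The following hold for $0\le t<T$.*

1. *The Gram matrix of $d^0,\dots,d^t$ has spectrum in $[c,C]$.*
2. *$\frac12\le|v^{t+1}|^2\le2$, $\ \langle v^t,v^{t+1}\rangle\ge c$ and $\iota_{t+1}\ge B_t^{-2}$. If $t\ge1$, then $|v^{t+1}-v^t|\le B_t^{-1/4}$.*
3. *$p_{t+1}\le C/a_t$ on $\mathbb R$, and $p_{t+1}\ge c^{t+1}$ on $[-a_t,a_t]$.*
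4. *$\theta_{t+1,t}=2p_{t+1}(0)/(a_t\sqrt\alpha)$ and $\sum_{s\le t}|\theta_{t+1,s}|\le B_t^3$. If $t\ge1$, then $\sum_{s<t}|\theta_{t+1,s}-\theta_{t,s}|\le B_{t-1}^3B_t^{-1/4}$.*

Fix a value of $\gamma=(\gamma^0,\dots,\gamma^T)$. It determines $g^0,\dots,g^T$. Consider a sign $y$, bits $r^0,\dots,r^{T-1}$ and vectors $h^0,\dots,h^T$. We call them **compatible** with $\gamma$ if (5) holds for all $t\le T$, up to an error of at most $1/(mB)$ in each coordinate.

Zero training error is a statement about every example, so convergence of empirical averages is not enough. The next lemma covers all examples at once.

**Lemma 2.** *On an extension of the probability space of Algorithm 1 there are independent copies $\gamma_{(1)},\dots,\gamma_{(N)}$ of $\gamma$ with the following property. W.h.p., for every $i$, the label $y_i$, the bits $1_{\{i\in S_t\}}$ and the vectors $h(x_i;W^t)$ are compatible with $\gamma_{(i)}$.*

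## 3 Main Results

**Theorem 1 (Training within a constant of capacity).** *Let $\psi$ be proper and $\sigma_0>0$. There are $\alpha_0,c>0$, depending only on $\psi$ and $\sigma_0$, such that the following holds for the network under (1). W.h.p., after $T=O(\log^*n)$ steps of Algorithm 1, fewer than $N\exp(-\ell)$ of the $N=\alpha mn$ examples have margin below $c/\sqrt\alpha$. In particular, if $m\ge(\log n)^{2C_0}$, then w.h.p.*

$$
y_if(x_i;W^T)\ge c/\sqrt\alpha\qquad\text{for all } i=1,\dots,N .
$$

**Theorem 2 (Binary perceptron).** *For the perceptron under (1), w.h.p.*

$$
\min_i\,y_if(x_i;W^T)\ \ge\ \sqrt{\frac{2}{\pi\alpha(1+\sigma_0^2)}}-\alpha^{-1/4}-2\ >\ 0 .
$$

**Theorem 3 (Poor choices of STE).**

1. *Let $\psi=1_{\{z>0\}}$, assume (1), and let $m\to\infty$ with $n$. Then the training error of the output of Algorithm 1 tends to $1/2$ in probability.*
2. *Let $\psi\equiv1$ and $\alpha\le1$, and let the balanced labels be uniformly random. Consider any network $z^\top\operatorname{sign}(KW^\top x)$ with fixed $z\in\mathbb R^m$ and $K\in\mathbb R^{m\times m}$. Start from any $U^0$ independent of the labels. W.h.p., for every loss function of the outputs and all batches, learning rates and momenta, every iterate of coarse gradient descent has training error at least*
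$$\frac12-\sqrt{\frac{\log(2m+1)}{\alpha m}}.$$

**Remark 1.** By Proposition 1, the sample size in Theorem 1 is optimal up to a constant factor. The margin in Theorem 2 is at least $1-\varepsilon$ times the best possible, once $\sigma_0$ and then $\alpha$ are small enough. So the STE attains the capacity $(1+o(1))\,2/(\pi\kappa^2)$ at large margin $\kappa$. Li et al. (2025) attained it by linear programming and discrepancy rounding.

**Remark 2.** If $\psi$ is even, Theorems 1 and 2 hold for all fixed labels, balanced or not. One replaces the two classes in the definition of $S$ by two fixed halves of the sample. Indeed, replacing $(x_i,y_i)$ by $(-x_i,-y_i)$ then changes neither the margins nor the updates.

The rest of this section outlines the analysis.

### 3.1 The Gain of an STE

An example's own gradient moves each of its pre-activations by only about $m^{-1/2}$. This flips about $\sqrt m$ votes, which changes $F$ at order one. For $s<t$ define the *gain* $\lambda_{t,s}=\theta_{t,s}\kappa_{t,s}$. Here $\kappa_{t,s}=1$ for the perceptron, and for the network

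$$
\kappa_{t,s}=\sqrt{\frac2\pi}\ \frac{\Psi(\sigma_{s|t})-\Psi(|v^s|)}{|v^t|},\qquad \sigma_{s|t}^2=|v^s|^2-\frac{\langle v^s,v^t\rangle^2}{|v^t|^2}. \tag{6}
$$

**Lemma 3.** *With probability at least $1-\exp(-B)$ over $\gamma$, every $(y,r,h)$ compatible with $\gamma$ satisfies*

$$
\Big|\,yF(h^t)-yF(g^t)-\sum_{s<t}\lambda_{t,s}r^s\Big|\le\frac1B\qquad\text{for all }t\le T. \tag{7}
$$

Formula (6) shows what makes an STE good. Only units near their threshold at time $t$ can change their vote. At time $s$, their pre-activations had standard deviation $\sigma_{s|t}$, which is smaller than the overall value $|v^s|$. A proper STE gives these units an above-average share of the update.

### 3.2 Derivative of the Clipped ReLU and Other Proper STEs

**Lemma 4.** *For a proper $\psi$, and for the perceptron, $c\le\sqrt\alpha\,\lambda_{1,0}\le C$. Moreover, for $1\le t<T$,*

$$
\lambda_{t+1,t}\ge B_t^{1/2},\qquad \sum_{s<t}|\lambda_{t+1,s}|\le B_t^{1/4},\qquad \sum_{s<t}|\lambda_{t+1,s}-\lambda_{t,s}|\le B_t^{-1/16}.
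$$

Call $\gamma$ **$t$-good** if the conclusion of Lemma 3 holds, $|F(g^{t+1})|\le B_t^{1/4}$, and, when $t\ge1$,

$$
|F(g^{t+1})-F(g^t)|\le B_t^{-1/16}.
$$

**Lemma 5.** *For $0\le t<T$, $\gamma$ is $t$-good with probability at least $1-\exp(-B_t^{1/10})$.*

So step $t\ge1$ gives the selected examples a large margin and costs the others very little. The exceptions are so few that all of them are selected at the next step. Their proportion falls like an inverse tower of exponentials, which yields Theorems 1 and 2.

### 3.3 Derivatives of the Vanilla ReLU and the Identity Function as STE

For the vanilla ReLU, $\Psi\equiv1/2$ and all gains vanish. By (7), a training example then has the margin of a fresh input.

For the identity, the updates of all neurons are fixed multiples of one vector. Training can then store only $O(n\log m)$ bits in the $mn$ weights.

## 4 Concluding Remarks

With a proper STE, coarse gradient descent solves a fully discrete training problem using a constant number of bits per example. The vanilla ReLU and identity STEs lack the gain that makes this possible.

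Several questions remain open. The upper bound on the width is needed for Lemma 2, and we do not know whether Theorem 1 holds for $m$ comparable to $n$, for deeper networks, or without centering. The largest load that the STE can reach is unknown. So is whether another schedule can rescue the vanilla ReLU STE.

## Appendix

### A. Additional Supporting Lemmas

The first lemma removes the dependence between neurons that centering creates.

**Lemma 6.** *Consider the network, and let $Y=\phi(G_0,\dots,G_k)$ be integrable. Then*

$$
\sum_{j=1}^m\big(\phi(\gamma^0_j,\dots,\gamma^k_j)-\mathbb EY\big)
$$

*is a sum of two random variables. The law of each is at most $2^{k+1}$ times the law of a sum of at most $m$ independent copies of $Y-\mathbb EY$.*

**Proof.** Split the coordinates into two sets $J$ of size at most $2m/3$. The covariance of $(\gamma^s_j)_{j\in J}$ has one eigenvalue $1-|J|/m\ge1/3$, and all others equal $1$. Its density is therefore at most $\sqrt3$ times the standard Gaussian density. Multiply over $s$. ∎

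When we apply this lemma, $g^t_j$ is replaced by $\tilde g^t=\sum_{s\le t}\langle e^s,v^t\rangle G_s$. Note that $\mathbb E\,\tilde g^s\tilde g^t=\langle v^s,v^t\rangle$.

**Lemma 7.** *Let $o_\tau(z)$ be the variation of $\psi$ on $[z-\tau,z+\tau]$. Then $o_\tau\le C$ and $\int o_\tau\le C\tau$. Also $|d\Psi/d(\sigma^2)|\le C/\sigma^2$.*

**Proof.** We have $o_\tau(z)=V(z+\tau)-V(z-\tau)$ for a bounded nondecreasing function $V$. This gives the first two claims. For the third, differentiate the Gaussian density and use that $\psi$ is bounded. ∎

### B. Main Proofs

**Proof of Proposition 1.** There are $2^{mn}$ weight matrices and at least $2^N/(N+1)$ balanced label vectors. This proves part 1.

For part 2, the minimum margin is at most the average margin, which is at most $\|\sum_iy_ix_i\|_1/(N\sqrt n)$. The vector $\sum_i y_ix_i$ has independent $\mathcal N(0,N)$ entries. The law of large numbers finishes the proof. ∎

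**Proof of Lemma 1.** Clearly $|v^0|=1$. Suppose the claims hold at all indices below $t$. For $t\ge1$ write $b=B_{t-1}$. We use (2) freely.

*Step 1: coefficients.* Let $t\ge1$. For $s<t$ we have $(\alpha\nu_s)^{-1/2}\le b^{5/2}$. By part 1, all real numbers $z_s$ satisfy

$$
\sum_{s<t}\frac{|z_s|}{\sqrt{\alpha\nu_s}}\le C\sqrt t\,b^{5/2}\Big|\sum_{s<t}z_sd^s\Big|\le\frac{b^3}2\Big|\sum_{s<t}z_sd^s\Big|. \tag{8}
$$

By definition, $\theta_{t,s}=z_s/\sqrt{\alpha\nu_s}$, where $\sum_{s<t} z_sd^s=\sum_{s<t}\langle\zeta^s,v^t\rangle q^s$. The $\zeta^s$ are orthonormal, so Bessel's inequality bounds the norm of this vector by $|v^t|\le\sqrt2$. Hence $\sum_{s<t}|\theta_{t,s}|\le b^3$. By (5),

$$
\|h^t-g^t\|_\infty\le\tau:=Cb^3/\sqrt m .
$$

For $t=0$ this holds with $\tau=0$.

*Step 2: part 1.* Given $y$, the score has a density. This is due to $\omega^t$ for the network and to $\iota_t>0$ for the perceptron. So $\mathbb E[r^t\mid y]=\nu_t$, and $|d^t|\le C$. For the perceptron, $|d^t|=1$.

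For the network, $\operatorname{Var}\psi(\tilde g^t)\ge c$, because $\frac12\le|v^t|^2\le2$ and $\psi$ is not constant almost everywhere. Apply Lemma 6 and Chebyshev's inequality to $\psi$ and $\psi^2$. They give $\|\Pi\psi(g^t)\|^2\ge cm$ outside an event of probability $C2^t/m$. By Lemma 7, $\mathbb E\|\psi(h^t)-\psi(g^t)\|^2\le Cm\tau$. Hence $\|\Pi\psi(h^t)\|^2\ge cm$ outside an event of probability $C(2^t/m+\tau)\le\nu_t/2$. It follows that $|d^t|\ge c$.

These bounds on the diagonal of the Gram matrix do not depend on $t$. For $s<t$,

$$
|\langle d^s,d^t\rangle|\le C\sqrt{\nu_t/\nu_s}\le Cb^2a_t^2 .
$$

The sum of these bounds over all pairs $s<t<T$ tends to zero with $\alpha_0$. This proves part 1.

In particular $\delta_t:=\langle q^t,d^t\rangle\in[c,C]$. Let $Pd^t$ be the projection of $d^t$ on the span of $d^0,\dots,d^{t-1}$. For $t\ge1$ it satisfies $|Pd^t|\le C\sqrt t\,b^2a_t^2$.

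*Step 3: feedback on the weights.* Rewrite (4) as

$$
u^{t+1}=u^t+a_t\xi^t+a_t\delta_t\zeta^t,\qquad \xi^t=\sum_{s<t}\langle q^s,d^t\rangle\zeta^s+\beta\sum_{s\le t}\langle\gamma^s,d^t\rangle e^s. \tag{9}
$$

The vector $\zeta^t$ is independent of $(u^t,\xi^t)$. We have $\xi^0=0$, because $r^0=1$ and $y$ is independent of $\gamma^0$. We claim that

$$
|\xi^t|\le b^4a_t\qquad(t\ge1). \tag{10}
$$

The point is that this bound does not involve $m$, although $\beta=\sqrt{\alpha m}$.

Fix $s\le t$, and let $\Xi=(\gamma^s)^\top\psi(h^t)-m\,\mathbb E[G_s\psi(\tilde g^t)]$. Then

$$
|\Xi|\le\Big|\sum_j\big(\gamma^s_j\psi(g^t_j)-\mathbb E[G_s\psi(\tilde g^t)]\big)\Big|+\sum_j|\gamma_j^s|\,o_\tau(g^t_j).
$$

Since $\mathbb E\big[|G_s|\ \big|\ \tilde g^t=z\big]\le C(1+|z|)$, Lemma 7 gives $\mathbb E\,|G_s|o_\tau(\tilde g^t)\le C\tau$. Apply Lemma 6 and the fourth-moment bound for independent sums to both terms. This yields

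$$
(\mathbb E\,\Xi^4)^{1/4}\le C(2^t\sqrt m+m\tau)\le Cb^3\sqrt m .
$$

For the perceptron $\Xi=\gamma^s$, and the same bound holds.

Now $\Pi\gamma^s=\gamma^s$ and $\mathbb E[yr^t]=0$. By Hölder's inequality,

$$
\beta|\langle\gamma^s,d^t\rangle|=\frac{\beta\,|\mathbb E[yr^t\Xi]|}{m'\sqrt{\nu_t}}\le\frac{\beta}{m'}\,\nu_t^{1/4}\,Cb^3\sqrt m\le Cb^3a_t .
$$

Together with the bound on $|Pd^t|$, this proves (10).

*Step 4: part 3.* Given $(u^t,\xi^t)$, the coordinate $u_1^{t+1}$ is Gaussian with standard deviation in $[ca_t,Ca_t]$. Hence $p_{t+1}\le C/a_t$. Also, for $|z|\le a_t$,

$$
p_{t+1}(z)\ge\frac c{a_t}\,\mathbb P\big(|u_1^t|\le a_t,\ |\xi^t_1|\le1\big).
$$

For $t=0$ this probability is a positive constant. For $t\ge1$, the induction hypothesis and (10) bound it below by $2a_tc^t-b^8a_t^2\ge a_tc^t$. This proves part 3.

*Step 5: part 2.* We have $\operatorname{Var}\zeta_1^t=m'/m$. Symmetry between coordinates and Gaussian integration by parts give

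$$
\langle\zeta^t,v^{t+1}\rangle=\frac m{m'}\,\mathbb E[\zeta_1^t\operatorname{sign}u_1^{t+1}]=2a_t\delta_t\,p_{t+1}(0). \tag{11}
$$

The unit vector $\zeta^t$ is orthogonal to $v^0,\dots,v^t$. So $\iota_{t+1}$ is at least the value in (11), which is at least $B_t^{-2}$. The bound $|v^{t+1}|^2\le m/m'\le2$ is immediate.

Write $w^t=\operatorname{sign}u^t$. For the network,

$$
\langle v^s,v^t\rangle=\mathbb E\,w_1^sw_1^t-\mathbb E\,w_1^sw_2^t .
$$

For the perceptron the second term is absent. The vector $u^1=u^0+\delta_0\zeta^0$ is Gaussian, and its distinct coordinates are negatively correlated. So $|v^1|\ge1$. Moreover, $u_1^0$ is independent of $u_2^1$ and has correlation at least $c$ with $u^1_1$. So $\langle v^0,v^1\rangle\ge c$.

For $t\ge1$, (9) and (10) give

$$
\mathbb P(w_1^{t+1}\ne w_1^t)\le\mathbb P(|u_1^t|\le a_t^{2/3})+\mathbb P(|\xi_1^t+\delta_t\zeta_1^t|\ge a_t^{-1/3})\le Cb\,a_t^{2/3}.
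$$

Hence $|v^{t+1}-v^t|^2\le Cb\,a_t^{2/3}\le B_t^{-1/2}$. The remaining claims of part 2 follow because $\sum_{s\ge1}B_s^{-1/4}$ is small.

*Step 6: part 4.* We have $q^t=(d^t-Pd^t)/\delta_t$. By (11),

$$
\sum_{s\le t}\langle\zeta^s,v^{t+1}\rangle q^s-\sum_{s<t}\langle\zeta^s,v^t\rangle q^s=2a_tp_{t+1}(0)\,(d^t-Pd^t)+\sum_{s<t}\langle\zeta^s,v^{t+1}-v^t\rangle q^s .
$$

The coefficient of $d^t$ gives the formula for $\theta_{t+1,t}$.

For $t\ge1$, the other terms lie in the span of $d^0,\dots,d^{t-1}$. Their sum has norm at most $C|Pd^t|+B_t^{-1/4}\le2B_t^{-1/4}$, and (8) gives the bound on the differences. Step 1 now applies at $t+1$ and bounds $\sum_{s\le t}|\theta_{t+1,s}|$. ∎

**Proof of Lemma 2.** Put $\Lambda=m\log n$. By (1), $\Lambda^C=n^{o(1)}$. The quantities $B$, $T$, $\beta^{\pm1}$ and $1/\iota_t$ are at most $\Lambda^C$. All exponents $C$ below are independent of $t$.

Fix an orthonormal basis of the range of $\Pi$. A matrix whose rows lie in this range is regarded as having $m'$ columns. For the network, ties are broken by adding independent terms $\omega_i^t/\sqrt m$ to the margins. This preserves strict order, because the margins lie in $m^{-1/2}\mathbb Z$.

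*Step 1: an exact representation.* In this proof, hats mark quantities of Algorithm 1. Let $\hat V^t=\operatorname{sign}(\hat U^t)\Pi$. Let $\hat D^t$ have rows $\nu_t^{-1/2}y_i1_{\{i\in S_t\}}\Pi\psi(\hat h_i^t)$, where $\hat h^t_i$ is row $i$ of $\hat H^t$. The algorithm reads

$$
\hat H^t=X\hat V^t/\sqrt n,\qquad \hat U^{t+1}=\hat U^t+a_tX^\top\hat D^t/\sqrt N .
$$

Orthogonalize in blocks:

$$
V_\perp=\hat V^t-\sum_{s<t}\hat E_s\hat E_s^\top\hat V^t/n,\qquad \hat E_t=V_\perp(V_\perp^\top V_\perp/n)^{-1/2}.
$$

If $V_\perp$ is rank deficient, choose measurably an $\hat E_t$ that is orthogonal to the earlier blocks, satisfies $\hat E_t^\top\hat E_t=nI$, and has a column span containing that of $V_\perp$. Define $\hat Q_t$ from $\hat D^t$ in the same way, with $N$ in place of $n$.

Condition on the initialization and the tie-breakers. Then reveal $X\hat E_0,\ X^\top\hat Q_0,\ X\hat E_1,\dots$ in this order. Each block is determined by the earlier answers. At any stage, let $P_E^\perp$ and $P_Q^\perp$ project off the blocks queried so far.

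Orthogonal components of a standard Gaussian are independent. By induction, given the past, $P_Q^\perp XP_E^\perp$ has the law of $P_Q^\perp X'P_E^\perp$ for a fresh copy $X'$ of $X$.

Take independent standard Gaussian $m'\times m'$ matrices $A_{s,t}$. At the moment of each query, set

$$
\Gamma_t=\frac{P_Q^\perp X\hat E_t}{\sqrt n}+\sum_{s<t}\frac{\hat Q_sA_{s,t}}{\sqrt N},\qquad Z_t=\frac{P_E^\perp X^\top\hat Q_t}{\sqrt N}+\sum_{s\le t}\frac{\hat E_sA_{t,s}^\top}{\sqrt n}.
$$

Each of these matrices is standard Gaussian given the past. So they are independent of one another, of the initialization and of the tie-breakers.

The definitions give $\hat Q_s^\top X\hat E_k=\sqrt N Z_s^\top\hat E_k$ for $s<k$, and $\hat Q_s^\top X\hat E_k=\sqrt n\,\hat Q_s^\top\Gamma_k$ for $s\ge k$. Therefore, for $k\le t$,

$$
\frac{X\hat E_k}{\sqrt n}=\Gamma_k+\sum_{s<t}\hat Q_s\Big(\frac{Z_s^\top\hat E_k}{\beta n}-\frac{A_{s,k}}{\sqrt N}\Big),\qquad
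\frac{X^\top\hat Q_k}{\sqrt N}=Z_k+\sum_{s\le t}\hat E_s\Big(\frac{\beta\,\Gamma_s^\top\hat Q_k}{N}-\frac{A_{k,s}^\top}{\sqrt n}\Big).
$$

The terms with $s\ge k$ in the first sum, and with $s>k$ in the second, are zero. Expanding $\hat V^t$ and $\hat D^t$ in their blocks gives

$$
\hat H^t=\sum_{s\le t}\Gamma_s\frac{\hat E_s^\top\hat V^t}{n}+\sum_{s<t}\hat Q_s\Big(\frac{Z_s^\top\hat V^t}{\beta n}+R_{s,t}\Big), \tag{12}
$$

$$
\hat U^{t+1}=\hat U^t+a_t\sum_{s\le t}\Big[Z_s\frac{\hat Q_s^\top\hat D^t}{N}+\hat E_s\Big(\frac{\beta\,\Gamma_s^\top\hat D^t}{N}+R'_{s,t}\Big)\Big]. \tag{13}
$$

The remainders collect the terms with $A$. W.h.p. all of them have norm at most $\Lambda^C/\sqrt n$.

*Step 2: ideal arrays.* Run (4) on each row of $(\hat U^0,Z_0,\dots,Z_{T-1})$. This gives arrays $U^t,V^t,E_t$ with independent rows.

Let $\gamma_{(i)}$ consist of the $i$th rows of $\Gamma_0,\dots,\Gamma_T$. Run (3) on $(y_i,\omega_i,\gamma_{(i)})$, using the deterministic quantiles of the process. This gives arrays $H^t,D^t,Q_t$ with independent rows.

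The process is symmetric under permutations of the coordinates. So any two of its vectors $p,q$ in the range of $\Pi$ satisfy $\mathbb E\,pq^\top=\langle p,q\rangle\Pi$.

All entries of $V^t,E_t,Z_t,D^t,Q_t,\Gamma_t$ have fourth moments at most $\Lambda^C$. For $Q_t$ this follows from Lemma 1(1). For $E_t$, the Gram–Schmidt recursion gives $\|e^t\|\le\sqrt m\prod_{s\le t}(3/\iota_s)\le\Lambda^C$.

The labels are balanced. So by Chebyshev's inequality, w.h.p. each empirical second moment among these arrays, such as $Z_s^\top V^t/n$ or $\Gamma_s^\top D^t/N$, is within $n^{-1/3}$ of the corresponding $\langle p,q\rangle I$. The same accuracy holds for the $O(T)$ further empirical averages of ideal rows used in Step 3, whose thresholds are deterministic. Also w.h.p. every row of every $\Gamma_s$ has norm at most $\Lambda$. We work on these events.

*Step 3: comparison in mean square.* For a matrix $M$, let $\|M\|_*^2$ be $\|M\|^2$ divided by the number of rows. Put $\Delta_k=n^{-5^{-k}/4}$. We have $25^T=o(\log\log n)$ and $\log\Lambda\le2\log n/\log\log n$. So $\Delta_{2T+1}$ is eventually smaller than every fixed power of $1/\Lambda$.

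We show by induction that, in the norm $\|\cdot\|_*$:

- $\hat V^t,\hat E_t,\hat H^t$ are within $\Delta_{2t+1}$ of their ideal versions;
- $\hat D^t,\hat Q_t,\hat U^{t+1}$ are within $\Delta_{2t+2}$ of theirs.

Initially $\hat U^0=U^0$.

For the first claim, let $\Delta=\Delta_{2t}$, which bounds all earlier errors. An entry of $\hat U^t$ can differ in sign from its ideal version in only two cases. Either the two differ by at least $\sqrt\Delta$, or the ideal entry has absolute value at most $\sqrt\Delta$. There are at most $n\Delta$ entries of the first kind. Since $p_t\le\Lambda^C$, there are at most $n\Lambda^C\sqrt\Delta$ of the second. Thus

$$
\|\hat V^t-V^t\|_*\le\Lambda^C\Delta^{1/4}.
$$

It follows that $V_\perp$ is within $\Lambda^C\Delta^{1/4}$ of $\iota_tE_t$, and that $V_\perp^\top V_\perp/n$ is within $\Lambda^C\Delta^{1/4}$ of $\iota_t^2I$. Since $\iota_t\ge\Lambda^{-C}$, the block has full rank, and $\|\hat E_t-E_t\|_*\le\Lambda^C\Delta^{1/4}$.

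By Cauchy–Schwarz and Step 2, each coefficient matrix in (12) is within $\Lambda^C\Delta^{1/4}$ of $I$ times the corresponding scalar in (3). So $\|\hat H^t-H^t\|_*\le\Lambda^C\Delta^{1/4}\le\Delta^{1/5}$. This proves the first claim.

For the second claim, let $\Delta=\Delta_{2t+1}$. All but $N\Delta$ rows satisfy $\|\hat h_i^t-h_i^t\|\le\sqrt\Delta$. Given $y$, each coordinate of $h^t$ has density at most $C/\iota_t\le\Lambda^C$, because $h^t-\iota_t\gamma^t$ is independent of $\gamma^t$. The score also has density at most $\Lambda^C$. Hence, apart from $N\Lambda^C\sqrt\Delta$ rows, the actual and ideal scores lie on the same side of the ideal quantile.

Within each class, $S_t$ and the set of rows whose actual score is at most this quantile are nested. Their sizes differ by at most $N\Lambda^C\sqrt\Delta$. So the actual and ideal selections differ in at most $N\Lambda^C\sqrt\Delta$ rows. At $t=0$ they coincide.

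On the remaining rows, $|\psi(\hat h^t_{ij})-\psi(h^t_{ij})|\le o_{\sqrt\Delta}(h^t_{ij})$. By Lemma 7,

$$
\|\hat D^t-D^t\|_*\le\Lambda^C\Delta^{1/4}.
$$

The argument for $\hat E_t$ and $\hat H^t$ now applies to $\hat Q_t$ and $\hat U^{t+1}$. It uses $\delta_t\ge c$ and compares (13) with (4). This proves the second claim.

*Step 4: every row.* Let $\Delta=\Delta_{2T+1}$. Each $\hat Q_s$ lies in the column span of $\hat D^0,\dots,\hat D^s$. The normalized Gram matrix of these blocks is within $\Lambda^C\Delta$ of the ideal one, whose spectrum lies in $[c,C]$. Solve the normal equations for $\hat Q_s$ and substitute in (12). This gives the exact identity

$$
\hat H^t=\sum_{s\le t}\Gamma_s\Theta_s+\sum_{s<t}\hat D^s\Theta'_s,
$$

where

$$
\|\Theta_s-\langle e^s,v^t\rangle I\|\le\Lambda^C\Delta,\qquad \big\|\Theta_s'-\sqrt{\nu_s/m}\,\theta_{t,s}I\big\|\le\Lambda^C\Delta .
$$

Every row of $\Gamma_s$ and of $\hat D^s$ has norm at most $\Lambda^C$. So every example satisfies (5), with its actual selection bits, up to an error $\Lambda^C\Delta\le1/(mB)$. ∎

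**Proof of Lemma 3.** For the perceptron, (7) is the definition of compatibility. Consider the network, and put $\tau=m^{-2/5}$. By Lemma 1(4) and (2), every compatible sequence has $\|h^s-g^s\|_\infty\le\tau$ for all $s$.

Apply Lemmas 6 and 7 and Hoeffding's inequality. Outside an event of probability $C^T\exp(-cm^{1/3})$, for all $s$,

$$
\Big|\frac1m\sum_j\psi(g_j^s)-\Psi(|v^s|)\Big|+\frac1m\sum_jo_\tau(g_j^s)\le m^{-1/3}.
$$

Then every compatible sequence satisfies $g_j^t+\varepsilon_j^-\le h_j^t\le g_j^t+\varepsilon_j^+$, where

$$
\sqrt m\,\varepsilon_j^\pm=y\sum_{s<t}\theta_{t,s}r^s\big(\psi(g_j^s)-\Psi(|v^s|)\big)\pm B^3\Big(\sum_{s<t}o_\tau(g_j^s)+2m^{-1/3}\Big).
$$

Put $Y_j^\pm=\operatorname{sign}(g_j^t+\varepsilon_j^\pm)-\operatorname{sign}(g_j^t)$. Since the sign is monotone,

$$
m^{-1/2}\sum_jY_j^-\le F(h^t)-F(g^t)\le m^{-1/2}\sum_jY_j^+ .
$$

Fix $t$, $y$, $r$ and the sign $\pm$. Then $Y_j^\pm$ is a function of $(\gamma_j^0,\dots,\gamma_j^t)$ alone. Let $Y$ and $\varepsilon$ be the same functions of $(G_0,\dots,G_t)$.

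Given $G_0,\dots,G_{t-1}$, the number $\varepsilon$ is fixed, and $|\varepsilon|\le CTB^3/\sqrt m$. Under the same conditioning, $\tilde g^t$ has a Gaussian density $\varphi$ with standard deviation $\iota_t\ge B^{-2}$. Therefore

$$
\mathbb E[Y\mid G_0,\dots,G_{t-1}]=2\varepsilon\varphi(0)+O(B^4\varepsilon^2),\qquad \varphi(0)\le B^2,\qquad \mathbb EY^2\le B^6/\sqrt m .
$$

Given $\tilde g^t=0$, the variable $\tilde g^s$ is $\mathcal N(0,\sigma_{s|t}^2)$. So

$$
2\,\mathbb E\big[(\psi(\tilde g^s)-\Psi(|v^s|))\,\varphi(0)\big]=\frac{2\big(\Psi(\sigma_{s|t})-\Psi(|v^s|)\big)}{\sqrt{2\pi}\,|v^t|}=\kappa_{t,s}.
$$

Using $\mathbb E\,o_\tau(\tilde g^s)\le C\tau$, we obtain

$$
\Big|\sqrt m\,\mathbb EY-y\sum_{s<t}\lambda_{t,s}r^s\Big|\le B^6m^{-1/3}+B^{11}m^{-1/2}\le\frac1{2B}.
$$

By Lemma 6 and Bernstein's inequality,

$$
\mathbb P\Big(\Big|\sum_j(Y^\pm_j-\mathbb EY)\Big|>\frac{\sqrt m}{2B}\Big)\le C^T\exp(-c\sqrt m/B^8).
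$$

Take a union bound over the at most $C^T$ choices of $(t,y,r,\pm)$. Since $m\ge B^{1000}$, the total failure probability is at most $\exp(-B)$. ∎

**Proof of Lemma 4.** We first show that $|\kappa_{t,s}|\le C$, that $\kappa_{t+1,t}\ge c$, and that, with $b=B_{t-1}$,

$$
|\kappa_{t+1,s}-\kappa_{t,s}|\le Cb^4B_t^{-1/4}\qquad(s<t). \tag{14}
$$

All three are trivial for the perceptron. For the network, the first holds because $\psi$ is bounded.

By Lemma 1(2), $\sigma_{t|t+1}\le(1-c)|v^t|$, and $|v^t|$ lies in a fixed compact subinterval of $(0,\infty)$. Since $\Psi$ is continuous and strictly decreasing, $\kappa_{t+1,t}\ge c$.

The distance from $v^t$ to the line through $v^s$ is at least $\iota_t$. So

$$
\sigma_{s|t}^2\ge\iota_t^2|v^s|^2/|v^t|^2\ge b^{-4}/4 .
$$

Replacing $v^t$ by $v^{t+1}$ changes $\sigma^2_{s|t}$ and $|v^t|$ by at most $CB_t^{-1/4}\le b^{-4}/8$. Lemma 7 now gives (14).

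Combine these bounds with parts 3 and 4 of Lemma 1. We get $c\le\sqrt\alpha\,\lambda_{1,0}\le C$. For $t\ge1$ we get

$$
\lambda_{t+1,t}\ge c^{t+2}B_t,\qquad \sum_{s<t}|\lambda_{t+1,s}|\le Cb^3,\qquad \sum_{s<t}|\lambda_{t+1,s}-\lambda_{t,s}|\le Cb^7B_t^{-1/4}.
$$

The lemma follows from (2), since $b\le B_t^{1/50}$. ∎

**Proof of Lemma 5.** For the network, Lemma 6 and Hoeffding's inequality give

$$
\mathbb P\big(|F(g^{t+1})|>B_t^{1/4}\big)\le C^{t+1}\exp(-cB_t^{1/2}).
$$

Let $t\ge1$. The variable $\operatorname{sign}\tilde g^{t+1}-\operatorname{sign}\tilde g^t$ is centered and bounded by $2$. Its variance is $4/\pi$ times the angle between $v^t$ and $v^{t+1}$, and so is at most $CB_t^{-1/4}$. Lemma 6 and Bernstein's inequality give

$$
\mathbb P\big(|F(g^{t+1})-F(g^t)|>B_t^{-1/16}\big)\le C^{t+1}\exp(-cB_t^{1/8}).
$$

For the perceptron the two variables are centered Gaussians, with variances $1$ and at most $B_t^{-1/2}$. So the same bounds hold. Add the probability $\exp(-B)$ from Lemma 3. For small $\alpha_0$ the total is at most $\exp(-B_t^{1/10})$. ∎

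**Proof of Theorems 1 and 2.** Use the coupling of Lemma 2. Call example $i$ $t$-good if $\gamma_{(i)}$ is $t$-good.

Put $\pi_t=\nu_{t+1}/2$ for $t\le T-2$, and $\pi_{T-1}=\exp(-\ell)$. We have $B_{t+1}\le\exp(B_t^{1/20})$ and $B_{T-1}\ge\ell^{20}$. So by Lemma 5, each example fails to be $t$-good with probability at most $\pi_t^2$. These events are independent across examples.

By Chebyshev's inequality, the number of failures reaches $\pi_tN$ with probability at most $4/N$. Hence w.h.p., for all $t<T$, fewer than $\pi_tN$ examples fail to be $t$-good.

Define

$$
M_1=\lambda_{1,0}-\alpha^{-1/4}-1,\qquad M_{t+1}=M_t-3B_t^{-1/16}.
$$

We claim that every $t$-good example has margin at least $M_{t+1}$ under $W^{t+1}$. For $t=0$ this follows from (7), because all examples are selected. Let $t\ge1$, assume the claim for $t-1$, and let $i$ be $t$-good.

If $i\in S_t$, then by (7) and Lemma 4 its new margin is at least

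$$
B_t^{1/2}-2B_t^{1/4}-1\ \ge\ \lambda_{1,0}\ \ge\ M_{t+1}.
$$

The first inequality holds because $B_t\ge\alpha^{-50}$.

Suppose $i\notin S_t$. By the induction hypothesis, fewer than $\nu_tN/2$ examples have margin below $M_t$ under $W^t$. All of them belong to $S_t$. So example $i$ has margin at least $M_t$ under $W^t$. Subtract (7) at times $t$ and $t+1$, with $r^t=0$. By Lemma 4 and $t$-goodness, the margin falls by at most

$$
2B_t^{-1/16}+2/B\le3B_t^{-1/16}.
$$

This proves the claim.

Consequently, fewer than $N\exp(-\ell)$ examples have final margin below $M_T$. For small $\alpha_0$,

$$
M_T\ge\lambda_{1,0}-\alpha^{-1/4}-2\ge c/\sqrt\alpha .
$$

If $\ell=\log^2n$, then $N\exp(-\ell)<1$, and there is no exception. This proves Theorem 1.

For the perceptron $\delta_0=1$, so $u^1\sim\mathcal N(0,1+\sigma_0^2)$. Thus

$$
\lambda_{1,0}=\frac{2p_1(0)}{\sqrt\alpha}=\sqrt{\frac{2}{\pi\alpha(1+\sigma_0^2)}},
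$$

which proves Theorem 2. ∎

**Proof of Theorem 3.** *Part 1.* Lemmas 1–3 do not require $\psi$ to be proper. Here $\Psi\equiv1/2$, so all gains are zero. Also $B\to\infty$. By Lemmas 2 and 3, w.h.p. all but $o(N)$ final margins are within $1/B$ of $y_iF(g^T_{(i)})$, where $g^T_{(i)}$ is computed from $\gamma_{(i)}$.

These variables are independent. Each has the law of $m^{-1/2}\sum_{j=1}^m\operatorname{sign}(G_j-\bar G)$, where $\bar G$ is the mean of $G_1,\dots,G_m$. By the asymptotic equicontinuity of the empirical process (Donsker's theorem), this sum equals

$$
m^{-1/2}\sum_j\big(\operatorname{sign}G_j-\sqrt{2/\pi}\,G_j\big)+o_{\mathbb P}(1).
$$

It therefore converges in law to $\mathcal N(0,1-2/\pi)$, which is symmetric and has no atom. The law of large numbers gives the claim.

*Part 2.* With $\psi\equiv1$, the coarse gradient of the output at $x_i$ is $x_i(K^\top z)^\top$. So every latent iterate has the form $U^0+u(K^\top z)^\top$ with $u\in\mathbb R^n$.

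Row $l$ of this matrix depends only on the scalar $u_l$, and it has at most $2m+1$ sign patterns. Given $X$ and $U^0$, all iterates therefore lie in a family of at most $(2m+1)^n$ classifiers. This family does not depend on the labels.

For independent uniform labels, Hoeffding's inequality shows that a fixed classifier has error below $\frac12-\varepsilon$ with probability at most $\exp(-2\varepsilon^2N)$. Conditioning on balance increases this probability by a factor of at most $N+1$. Take $\varepsilon^2=\log(2m+1)/(\alpha m)$. A union bound gives failure probability at most $(N+1)(2m+1)^{-n}$, which tends to zero. ∎
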